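# Exact Dynamics and Measurement Cost of SPSA on Barren Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a barren plateau (BP), a variational quantum eigensolver needs exponentially many shots to resolve a gradient. This does not tell us what an optimizer does with those shots, or how many it needs to reach a given energy. We answer both questions for Simultaneous Perturbation Stochastic Approximation (SPSA), started at a uniformly random point of any sufficiently overparameterized circuit made of approximate 2-designs. For a local Hamiltonian on $n$ qubits, the expectations of its terms follow an explicit mixture of Gibbs states throughout the run. Optimizing over small-step schedules gives a sharp threshold for leaving the plateau, with a constant fixed by the free energy. For the transverse-field Ising model the threshold is $(e+o(1))4^n$ shots per Pauli term, and we determine the optimal budget for every thermal energy density up to a factor $1+o(1)$. Without locality or a spectral gap, we also prove that SPSA approaches the ground-state energy with a budget independent of the number of parameters.

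## I. Introduction

The Variational Quantum Eigensolver (VQE) [1] minimizes the energy of a parameterized circuit from finitely many measurements. Circuits that form unitary 2-designs exhibit a barren plateau: the mean square $b$ of a gradient component is exponentially small in the number of qubits [2]. Cost differences are equally small, so gradient-free methods also need exponential precision [3]. These results describe a typical starting point, rather than the trajectory that begins there.

For SPSA [4], one of the most common VQE optimizers, the known trajectory guarantees concern stationarity [5, 6]. Qin [6] tied them to the plateau, proving that a budget proportional to the $-5/2$ power of the gradient energy suffices for relative stationarity. That work leaves two problems open: matching lower bounds, and guarantees on the energy. Both are part of one question: *what state does finite-shot SPSA produce on a barren plateau, and what is the smallest budget with which it reaches a prescribed energy?*

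Several works bear on this question. You, Chakrabarti and Wu [7] proved that gradient flow finds the ground state of an overparameterized ansatz with Haar-random fixed gates, provided that gradient errors are exponentially small. Wiedmann et al. [8] gave an asymptotic convergence criterion for exact gradient descent. Astrakhantsev et al. [9] modeled shot noise phenomenologically as a temperature and observed a transition in trainability. Ohzeki [10] showed that a finite SPSA perturbation filters the Fourier modes of the cost. For a rank-one quadratic form queried directly, without a circuit, the number of noisy evaluations needed is quadratic in the dimension [11]. None of these works determines the trajectory or the optimal budget of SPSA.

In this paper we determine both for overparameterized circuits. We first show that an SPSA step acts on the state as imaginary-time evolution together with weak depolarization. We then solve the resulting dynamics (Theorem 1) and optimize it over schedules, obtaining upper and lower bounds that agree in the leading constant (Theorem 2). Finally, we prove convergence to the ground-state energy (Theorem 3). All parameters are trained, and one shot per term and evaluation is enough.

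The comparison with a flow on the unit sphere comes from [7]. We also draw on the conversion of local faults into white noise [12], thermal pure states [13], Kingman's selection–mutation recursion [14], and the analogy with Oja's rule [15].

## II. The SPSA Algorithm: Statistical Properties and Exact Complexity

Let $d=2^n$. All statements are for large $n$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le n^CY$ for a constant $C$. The norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ of a matrix are its operator, trace and Frobenius norms.

The Hamiltonian is $H=\sum_{\alpha=1}^Lw_\alpha P_\alpha$, with distinct non-identity Pauli strings and $L,\|w\|_1,\|w\|_2^{-1}\lesssim1$. Its ground-state energy is $E_g$. The objective is
$$f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad \psi(\theta)=U_N\cdots U_1\phi_0,\qquad U_\ell=V_\ell e^{-i\theta_\ell\Sigma_\ell/2},$$
where $V_\ell$ is a fixed unitary and $\Sigma_\ell$ is a non-identity Pauli string.

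**Assumption 1 (design).** For some $m\lesssim1$, every product $W$ of $m$ consecutive gates with independent uniform angles satisfies $\|\mathbb E[W^{\otimes2}XW^{\dagger\otimes2}]-\mathcal T(X)\|_F\le\frac12\|X\|_F$ for all $X$. Here $\mathcal T(X)$ is the same average over Haar-random $W$.

**Assumption 2 (overparameterization).** $N\ge d^{3+\nu}$ for a fixed $\nu\in(0,2)$.

Assumption 1 is the standard cause of a BP. It gives $b=(1+o(1))\|w\|_2^2/(2d)$ away from the ends of the circuit. By [16], it holds for brickwork circuits whose two-qubit gates each repeat the fifteen Pauli rotations $O(\log n)$ times.

Exponentially many parameters are unavoidable at this generality. A Haar-random $V_N$ preserves Assumption 1, and if $N\ln N=o(d)$, Lévy's lemma and a net then give $\sup_\theta|f|=o(\|H\|)$.

We use the algorithm and measurement model of [6]. Starting from a uniform $\theta_0\in[-\pi,\pi]^N$, SPSA performs
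$$\theta_{t+1}=\theta_t-\frac{\mu_t}{2c_t}Y_t\Delta_t,\qquad Y_t=\hat f(\theta_t+c_t\Delta_t)-\hat f(\theta_t-c_t\Delta_t),\qquad 0\le t<T. \tag{1}$$
The vector $\Delta_t$ has independent uniform signs. Each $\hat f$ averages $M_t$ independent shots of every $P_\alpha$. The **budget per Pauli term** is $S=2\sum_tM_t$, so the total number of shots is $LS$.

Write $\psi_t=\psi(\theta_t)$, $f_t=f(\theta_t)$ and $\langle O\rangle_t=\langle\psi_t|O|\psi_t\rangle$. Define
$$s_t=\frac{c_t^2N}{4},\qquad h_t=\frac{\mu_t^2N}{4c_t^2},\qquad a_t=\frac{\mu_tNe^{-s_t}}{4d}=\frac{\sqrt{h_ts_t}\,e^{-s_t}}{d},$$
$$\bar q_t=\frac{h_t\|w\|_2^2}{2M_t},\qquad q_t=\bar q_t(1-e^{-2s_t}y_t),\qquad y_t=\frac{\sum_\alpha w_\alpha^2\langle P_\alpha\rangle_t^2}{\|w\|_2^2}.$$

A deterministic schedule $(\mu_t,c_t,M_t)_{t<T}$ is **admissible** if
$$T\lesssim d^2,\qquad M_t\lesssim1,\qquad s_t\lesssim1,\qquad h_t\le d^{\nu-2}.$$
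Within these limits it may vary arbitrarily with $t$. The optimal schedules have $h_t\lesssim d^{-2}$, and taking $\nu$ near $2$ admits any exponentially small $h_t$. From now on, both assumptions hold and all schedules are admissible. For the error terms, put
$$\xi=d^{-\min\{\nu/8,\;1-\nu/2\}},\qquad \zeta=\xi/\sqrt d,\qquad r_t=h_t+d^{-2}.$$
Note that $\sqrt{h_t}\le\xi$ and $a_t,q_t\lesssim r_t$.

### A. Statistical Properties

Let $G_\ell(\theta)=R_\ell\Sigma_\ell R_\ell^\dagger$ with $R_\ell=U_N\cdots U_{\ell+1}V_\ell$, so that $\partial_\ell\psi=-\frac i2G_\ell\psi$. Call $\theta$ **isotropic** if, for all $j\le N$ and all unit vectors $u,v,u',v'$,
$$\Big|\sum_{\ell\le j}\langle u|G_\ell|v\rangle\langle u'|G_\ell|v'\rangle-\frac jd\langle u|v'\rangle\langle u'|v\rangle\Big|\le\frac{\zeta N}{d}. \tag{2}$$
Let $\mathcal G_t$ be the event that $\theta_t$ is isotropic and that $\theta_t+c_t\Delta$ is isotropic for all but a fraction $1/d$ of the sign vectors $\Delta$.

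**Proposition 1.** *With probability at least $1-e^{-d}$, the event $\mathcal G_t$ holds for every $t<T$.*

The proof is in Appendix A. Assumption 1 concerns uniform parameters, and trained parameters are far from uniform. However, once its measurement outcomes are fixed, an SPSA update is a translation. This limits how fast the law of $\theta_t$ can concentrate, and the non-isotropic set is too small to be reached in $T$ steps.

**Lemma 1.** *Condition on the history up to time $t$, suppose that $\mathcal G_t$ holds, and drop the index $t$. Then $\psi_{t+1}=\gamma(\psi+\delta)$ for a scalar $\gamma\in(0,1]$ with $1-\gamma^2\lesssim h$. Moreover, for every unit vector $u$ and fixed $p\ge2$,*
$$\mathbb E[1-\gamma^2]=q+\tilde O(\xi h),\qquad \|\mathbb E\delta+a(H-f)\psi\|\lesssim\xi r/\sqrt d, \tag{3}$$
$$\mathbb E|\langle u|\delta\rangle|^2=\frac qd+\tilde O\Big(\frac{\xi h}d\Big),\qquad \mathbb E\big[\langle u|\delta\rangle^2\big]=-\frac qd\langle u|\psi\rangle^2+\tilde O\Big(\frac{\xi h}d\Big), \tag{4}$$
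$$\|\langle u|\delta\rangle\|_{L^p}\lesssim\sqrt{h/d}. \tag{5}$$

The proof is in Appendix B. One step thus advances imaginary time by $a$ and randomizes a fraction $q$ of the state. The two are linked by
$$q=d^2\|w\|_2^2\,\frac{a^2}{M}\,\frac{e^{2s}-y}{2s}.$$
Set $\kappa=e\,d^2\|w\|_2^2$. Since $e^{2s}\ge2es$ and $e^{2s}-1\ge2s$,
$$\bar q\ge\frac{\kappa a^2}{M},\qquad q\ge\frac{\kappa a^2}{M}\big(1-(1-e^{-1})y\big)\ge\frac{\kappa a^2}{eM}. \tag{6}$$
The first inequality is an equality exactly when $c=\sqrt{2/N}$. This identifies the best perturbation radius and is the source of the constant $e$ below.

### B. Optimization Dynamics

Let $\rho_\beta=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$ and $F(\beta)=\ln(\operatorname{tr}e^{-\beta H}/d)$. We call $H$ **local** if, for a constant $k$:

- $|w_\alpha|\le1$, each term acts on at most $k$ qubits, and each qubit belongs to at most $k$ terms;
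- $\|w\|_2^2/n\to\sigma^2>0$, and $F(\beta)/n\to\varphi(\beta)>0$ for every $\beta>0$.

The functions $F/n$ are $k$-Lipschitz, so they converge uniformly on bounded intervals. The thermal energy density is $-\varphi'(\beta)$, where $\varphi'$ denotes the right derivative.

For $j\le t$, define
$$\beta_{j,t}=2\sum_{i=j}^{t-1}a_i,\qquad \bar Q_{j,t}=\sum_{i=j}^{t-1}\bar q_i,\qquad p_{j,t}=\exp\Big(F(\beta_{j,t})-\sum_{i=j}^{t-1}(q_i-2a_if_i)\Big). \tag{7}$$

**Theorem 1 (Gibbs mixture).** *Let $H$ be local and $S=O(4^n)$. With probability $1-o(1)$, for all $t\le T$ and all $O\in\{I,P_1,\dots,P_L\}$,*
$$\langle O\rangle_t=p_{0,t}\operatorname{tr}(O\rho_{\beta_{0,t}})+\sum_{j<t}q_j\,p_{j,t}\operatorname{tr}(O\rho_{\beta_{j,t}})\pm e^{-\Omega(n)}, \tag{8}$$
*and $p_{j,t}\le3$ for all $j\le t$.*

The proof is in Appendix C. The first term is the initial state, cooled from infinite temperature to $\beta_{0,t}$. At step $j$, shot noise returns a fraction $q_j$ of the state to infinite temperature, and that fraction starts cooling again. The weights involve only the schedule, the function $F$, and earlier values of $\langle P_\alpha\rangle$. The circuit enters only through $N$.

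**Corollary 1.** *In the setting of Theorem 1, fix $\varepsilon>0$. If $\bar Q_{j,t}\ge(1+\varepsilon)n\varphi(\beta_{j,t})$ for all $j\le t\le T_1$, then $\max_{t\le T_1}\max_\alpha|\langle P_\alpha\rangle_t|\to0$ in probability.*

The proof is in Appendix D. Conversely, if $\bar Q_{0,t}\le(1-\varepsilon)F(\beta_{0,t})$ and $\beta_{0,t}=\Omega(1)$, the bound $p_{0,t}\le3$ forces some earlier energy to be $-\Omega(n)$. SPSA therefore leaves the plateau when $F$ overtakes the accumulated noise.

For constant gains, $\bar Q_{j,t}/\beta_{j,t}=\mu de^{s}\|w\|_2^2/(4c^2M)$, while $F(\beta)/\beta$ increases to $|E_g|$. Hence escape within $O(4^n)$ shots per term is impossible once $\mu$ exceeds
$$\mu_{\rm crit}=\frac{4c^2Me^{-s}|E_g|}{d\,\|w\|_2^2}$$
by a fixed factor greater than one.

### C. Measurement Budget and Convergence Guarantee

Define
$$C(\beta)=\frac{\sigma^2\beta^2}{2\varphi(\beta)},\qquad C_*(\beta)=\inf_{\beta'>\beta}C(\beta').$$
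Lemma 3 in Appendix G shows that $C_*(0)\ge k^{-2}$. We call $H$ **aligned** if $w_\alpha\operatorname{tr}(P_\alpha\rho_\beta)\le0$ for all $\alpha$ and $\beta\ge0$, and $\|w\|_\infty|E_g|\le(1+o(1))\|w\|_2^2$.

**Theorem 2 (optimal budget).** *Let $H$ be local, and fix $\varepsilon\in(0,1)$ and $\beta>0$.*

1. *Every admissible schedule with $S\le(1-\varepsilon)\,e\,C_*(0)\,4^n$ satisfies $\max_{t\le T}|f_t|/n\to0$ in probability.*
2. *For any $M\lesssim1$, there is a two-stage schedule with $M_t=M$, $c_t=\sqrt{2/N}$ and $S\le(1+\varepsilon)\,e\,C_*(\beta)\,4^n$ whose average energy over the second stage is at most $-(\varphi'(\beta)-\varepsilon)n$, with probability $1-o(1)$.*
3. *If $H$ is aligned, every admissible schedule with $S\le(1-\varepsilon)\,e\,C_*(\beta)\,4^n$ satisfies $\min_{t\le T}f_t\ge-(\varphi'(\beta)+\varepsilon)n$, with probability $1-o(1)$.*

The proof is in Appendix E. Since $\varphi'(\beta)\ge\varphi(\beta)/\beta>0$, parts 1 and 2 show that $eC_*(0)4^n$ is the sharp threshold for reaching a negative energy density, for every local Hamiltonian. For aligned Hamiltonians, parts 2 and 3 give the whole optimal learning curve.

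Theorem 2 concerns energy densities. The next result reaches inverse-polynomial accuracy in the energy itself, and $H$ need not be local.

**Theorem 3 (ground-state energy).** *Let $M\lesssim1$ and $d^2\lesssim T\lesssim d^2$, and use the constant gains*
$$c=\sqrt{\frac2N},\qquad \mu=\frac{4}{N\|w\|_2}\sqrt{\frac{M\ln d}{T}}.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E f_t-E_g\le(1+o(1))\,\|w\|_2\,d\,\sqrt{\frac{2e\ln d}{S}}. \tag{9}$$

The proof is in Appendix F. A uniformly chosen iterate therefore has expected energy error $\varepsilon\ge1/\mathrm{poly}(n)$ after $O(n\|w\|_2^24^n/\varepsilon^2)$ shots per term.

This also implies the stationarity criterion of [6], because (2) gives $\|\nabla f\|_2^2\le2N\|(H-f)\psi\|^2/d\le4N\|w\|_1(f-E_g)/d$. Since $4^n\sim\|w\|_2^4/(4b^2)$, the budget is $\tilde O(b^{-2})$, whereas the bound of [6] scales at least as $(N/b)^{5/2}$. By Theorem 2, the exponent $2$ is optimal for lowering the energy density.

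## III. Example: The Transverse-Field Ising Model

Consider $H=-J_z\sum_iZ_iZ_{i+1}-J_x\sum_iX_i$ on a chain, with $0<J_z,J_x\le1$. Here $\sigma^2=J_z^2+J_x^2$, and the exact solution [17] gives
$$\varphi(\beta)=\frac1\pi\int_0^\pi\ln\cosh(\beta\omega(x))\,dx,\qquad \omega(x)^2=\sigma^2+2J_zJ_x\cos x.$$
The mean of $\omega^2$ is $\sigma^2$, and $z^{-2}\ln\cosh z$ decreases from $1/2$. Hence $C(\beta)$ increases from $1$, so $C_*=C$ and $C_*(0)=1$.

The model is aligned. The matrix $e^{-\beta H}$ has nonnegative entries in both the $Z$ basis and the $X$ basis, so the thermal expectations of $X_i$ and $Z_iZ_{i+1}$ are nonnegative. Also $\|w\|_\infty\le\sigma$ and $|E_g|/n\to\pi^{-1}\int_0^\pi\omega\le\sigma$. Theorem 2 now gives the following.

**Corollary 2.** *For all such couplings, the threshold for leaving the plateau is $(e+o(1))4^n$ shots per Pauli term. The optimal budget for the energy density $-\pi^{-1}\int_0^\pi\omega\tanh(\beta\omega)\,dx$ is*
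$$S=(1+o(1))\;e\,4^n\;\frac{\int_0^\pi\frac12\beta^2\omega^2\,dx}{\int_0^\pi\ln\cosh(\beta\omega)\,dx}. \tag{10}$$

For the couplings $J_z=1$, $J_x=1/2$ used in [6], this asymptotic formula takes the following values.

| $\beta$ | Fraction of $E_g$ reached | $S/4^n$ |
|---|---|---|
| $0^+$ | $0^+$ | 2.72 |
| 0.5 | 0.52 | 2.90 |
| 1 | 0.80 | 3.35 |
| 2 | 0.96 | 4.63 |

Most of the cost is paid before the energy moves. A budget about 23% above the threshold already gives 80% of the ground-state energy. In the optimal schedule, the energy density stays near zero throughout the long first stage, while a component of exponentially small weight is being cooled.

## IV. Conclusion

On overparameterized 2-design circuits, finite-shot SPSA is imaginary-time evolution interrupted by resets to infinite temperature. Its optimal budget is set by the free energy of the Hamiltonian. In this regime, our results supply the energy guarantee sought in [6], together with matching lower bounds on the cost of lowering the energy.

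The results have four limits. We need $N\ge d^{3+\nu}$, and we do not know the smallest $N$ at which the exact law holds. The lower bounds concern SPSA with admissible schedules, so they exclude adaptive gains, large steps or radii, and superpolynomial batches. Beyond the threshold, optimality is proved only for aligned Hamiltonians. Finally, circuits confined to a proper subgroup, such as the real-amplitude ansatz simulated in [6], do not satisfy Assumption 1.

## References

[1] A. Peruzzo et al., Nat. Commun. **5**, 4213 (2014).

[2] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).

[3] A. Arrasmith et al., Quantum **5**, 558 (2021).

[4] J. C. Spall, IEEE Trans. Autom. Control **37**, 332 (1992).

[5] V. Kungurtsev, G. Korpas, J. Marecek, and E. Y. Zhu, arXiv:2209.10615.

[6] Z. Qin, *From Barren Plateaus to SPSA Optimization in Variational Quantum Eigensolvers*, arXiv:2608.09810.

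[7] X. You, S. Chakrabarti, and X. Wu, arXiv:2205.12481.

[8] M. Wiedmann et al., arXiv:2509.05295.

[9] N. Astrakhantsev, G. Mazzola, I. Tavernelli, and G. Carleo, arXiv:2205.06278.

[10] M. Ohzeki, arXiv:2610.00201.

[11] T. Lattimore and B. Hao, *Bandit Phase Retrieval*, NeurIPS (2021).

[12] A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brandão, Commun. Math. Phys. **405**, 78 (2024).

[13] S. Sugiura and A. Shimizu, Phys. Rev. Lett. **111**, 010401 (2013).

[14] J. F. C. Kingman, J. Appl. Probab. **15**, 1 (1978).

[15] E. Oja, J. Math. Biol. **15**, 267 (1982).

[16] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

[17] P. Pfeuty, Ann. Phys. **57**, 79 (1970).

[18] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[19] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Ch. 9.

[20] D. L. Burkholder, Ann. Probab. **1**, 19 (1973).

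[21] C. King, J. Math. Phys. **43**, 4641 (2002).

## Appendix A: Proof of Proposition 1

Moving every perturbation to the output of the circuit gives
$$\psi(\theta+x\Delta)=e^{-ix\Delta_NG_N/2}\cdots e^{-ix\Delta_1G_1/2}\psi(\theta)=\sum_{A\subseteq[N]}b_A(x)\,\Delta^A\psi_A. \tag{A1}$$
Here all $G_\ell$ are evaluated at $\theta$, $\Delta^A=\prod_{\ell\in A}\Delta_\ell$, and $b_A(x)=\cos^{N-|A|}(x/2)\sin^{|A|}(x/2)$. For $A=\{\ell_1<\dots<\ell_j\}$, the vector $\psi_A=(-i)^jG_{\ell_j}\cdots G_{\ell_1}\psi(\theta)$ has unit norm. The characters $\Delta^A$ are orthonormal, and $(b_A)_A$ is the $N$-th tensor power of $(\cos\frac x2,\sin\frac x2)$. Therefore, for all $\theta$ and $x$,
$$\mathbb E_\Delta\|\partial_x\psi(\theta+x\Delta)\|^2=\sum_Ab_A'(x)^2=N/4. \tag{A2}$$

**Step 1: The non-isotropic set is small.** Let $\theta$ be uniform, put $K=4nm$, and let $\mathbb F$ be the swap operator. The Haar twirl of $\Sigma_\ell\otimes\Sigma_\ell$ is $(d\mathbb F-I)/(d^2-1)$. The errors in Assumption 1 multiply over consecutive blocks. Hence, for $\ell\le N-K$,
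$$\big\|\mathbb E[G_\ell\otimes G_\ell\mid\theta_j,\ j>\ell+K]-\mathbb F/d\big\|\le 2^{-4n}d+\frac1{d(d-1)}\le\frac3{d^2}.$$

Fix four unit vectors and set $X_\ell=\langle u|G_\ell|v\rangle\langle u'|G_\ell|v'\rangle$. Then $|X_\ell|\le|\langle u|G_\ell|v\rangle|\le1$, so the conditional second moment of $X_\ell$ is at most $2/d$. Along each residue class modulo $K$, taken in decreasing order, the conditionally centered $X_\ell$ are martingale differences.

Freedman's inequality [18] states that a real martingale with increments at most $2$ and total conditional variance at most $V$ ever exceeds $x$ with probability at most $\exp(-x^2/(2V+4x/3))$. Apply it to both signs of the real and imaginary parts in each class, with $V=2N/(Kd)$ and $x=\zeta N/(16Kd)$. The errors in the conditional means and the last $K$ terms contribute at most $3N/d^2+2K=o(\zeta N/d)$. Thus (2) holds for these vectors and all $j$, with half the stated error, except with probability $4K\exp(-\Omega(\zeta^2N/(Kd)))$.

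The unit sphere has a $1/8$-net of size $17^{2d}$. The supremum of the fourfold form in (2) is at most twice its maximum on this net. Since $\zeta^2N/d\ge d^{1+3\nu/4}$, the non-isotropic set has measure at most $\exp(-d^{1+2\nu/3})$. By translation invariance and Markov's inequality, the parameters violating $\mathcal G_t$ have measure at most $(d+1)\exp(-d^{1+2\nu/3})$.

**Step 2: The density grows slowly.** Let $\varrho_t$ be the density of $\theta_t$ modulo $2\pi$ with respect to the uniform law, and let $\eta=\mu_t/(2c_t)$. For a string $o$ of $2LM_t$ outcomes, let $g_o(x)$ be its probability when the iterate is $z+x\Delta$ and the perturbation is $\Delta$. Given $\Delta$ and $o$, the update is a translation. Hence
$$\varrho_{t+1}(z)=\mathbb E_\Delta\sum_og_o(\eta Y(o))\,\varrho_t(z+\eta Y(o)\Delta).$$

We have $\sum_og_o(0)=1$ and $|Y(o)|\le2\|w\|_1$. The outcome law of one shot has a derivative of $\ell_1$ norm at most $2\|\partial_x\psi\|$. The product rule and (A2) then give $\mathbb E_\Delta\sum_o|g_o'(x)|\le2LM_t\sqrt N$. Integrating over $|x|\le2\eta\|w\|_1$ yields
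$$\|\varrho_{t+1}\|_\infty\le\big(1+8LM_t\|w\|_1\sqrt{h_t}\big)\|\varrho_t\|_\infty.$$
Consequently $\ln\|\varrho_t\|_\infty\lesssim Td^{\nu/2-1}\lesssim d^{1+\nu/2}$. Multiplying this density bound by the measure from Step 1 and summing over $t$ proves the proposition. ∎

## Appendix B: Proof of Lemma 1

By (2), for all unit $u,v$,
$$\sum_\ell|\langle u|G_\ell|v\rangle|^2=(1+O(\zeta))N/d\le2N/d. \tag{B1}$$
Next, let $(X_\ell)$ be matrices indexed by an interval, with $\max_\ell\|X_\ell\|_1+\sum_\ell\|X_{\ell+1}-X_\ell\|_1\lesssim1$. Then
$$\Big\|\sum_\ell\Big(G_\ell X_\ell G_\ell-\frac{\operatorname{tr}X_\ell}dI\Big)\Big\|\lesssim\frac{\zeta N}d,\qquad \Big\|\sum_\ell\Big(\operatorname{tr}(G_\ell X_\ell)G_\ell-\frac{X_\ell}d\Big)\Big\|\lesssim\frac{\zeta N}d. \tag{B2}$$
For a constant rank-one sequence, both bounds are (2). The singular value decomposition extends them to constant sequences, and summation by parts gives the general case.

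**Step 1: The perturbation depolarizes.** Put $\lambda=\sin^2(c/2)$. Then $\lambda N\lesssim1$ and $(1-\lambda)^N=e^{-s}+\tilde O(1/N)$. Averaging conjugation by $e^{-ic\Delta_\ell G_\ell/2}$ over $\Delta_\ell$ gives the unital channel
$$\mathcal D_\ell(X)=(1-\lambda)X+\lambda G_\ell XG_\ell.$$
Let $X_i$ be traceless with $\|X_i\|_1\le2$, and define $X_\ell=\mathcal D_\ell(X_{\ell-1})$ for $i<\ell\le j$. Then
$$X_j-(1-\lambda)^{j-i}X_i=\lambda\sum_{\ell=i+1}^jG_\ell\big[(1-\lambda)^{j-\ell}X_{\ell-1}\big]G_\ell.$$
The bracketed matrices are traceless and have total variation $O(\lambda N)$ in trace norm. By (B2), the right side has operator norm $\tilde O(\zeta/d)$, and hence trace norm $\tilde O(\zeta)$.

Let $\Pi=|\psi\rangle\langle\psi|$, $\Pi_\ell=\mathcal D_\ell\cdots\mathcal D_1(\Pi)$ and $H_\ell=\mathcal D_{\ell+1}\cdots\mathcal D_N(H)$. The preceding bound and its dual give
$$\big\|\Pi_\ell-I/d-(1-\lambda)^\ell(\Pi-I/d)\big\|_1\lesssim\zeta,\qquad \|H_\ell-(1-\lambda)^{N-\ell}H\|\lesssim\zeta. \tag{B3}$$

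**Step 2: The signal.** The average of $\Delta_\ell$ times conjugation by $e^{-ic\Delta_\ell G_\ell/2}$ is the map $X\mapsto-\frac i2\sin c\,[G_\ell,X]$. Thus, exactly,
$$\mathbb E[Y\Delta_\ell]=2\,\mathbb E[\Delta_\ell f(\theta+c\Delta)]=i\sin c\;\operatorname{tr}(G_\ell C_\ell),\qquad C_\ell=[H_\ell,\Pi_{\ell-1}].$$
The sequence $C_\ell$ has trace norm and total variation $\tilde O(1)$. By (B3), $\|C_\ell-e^{-s}[H,\Pi]\|_1\lesssim\zeta$. Since $[H,\Pi]\psi=(H-f)\psi$, the second bound of (B2) gives, in norm,
$$\sum_\ell\mathbb E[Y\Delta_\ell]\,G_\ell\psi=\frac{icN}{d}\Big(e^{-s}(H-f)\psi+\tilde O(\zeta)\Big). \tag{B4}$$

**Step 3: The noise.** Let $f_\alpha(\theta)$ be the expectation of $P_\alpha$, and put $f_\alpha^\pm=f_\alpha(\theta\pm c\Delta)$. By (B3), $\mathbb Ef_\alpha^\pm=e^{-s}f_\alpha(\theta)+\tilde O(\zeta)$.

Because $|\partial_\ell^2f_\alpha|\le1$, flipping $\Delta_\ell$ changes $f_\alpha^+$ by at most $2c|\partial_\ell f_\alpha(\theta+c\Delta)|+2c^2$. By (B1), $\|\nabla f_\alpha\|_2^2\le2N/d$ at isotropic points, and it is at most $N$ elsewhere. The Poincaré inequality on the sign cube and the definition of $\mathcal G_t$ give
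$$\operatorname{Var}f_\alpha^\pm\le6c^2N/d+2c^4N\lesssim1/d.$$
The shots are independent given $\Delta$, so
$$V(\Delta):=\mathbb E[Y^2\mid\Delta]=\Big(\sum_\alpha w_\alpha(f_\alpha^+-f_\alpha^-)\Big)^2+\frac1M\sum_\alpha w_\alpha^2\big(2-(f_\alpha^+)^2-(f_\alpha^-)^2\big).$$
Since $|f_\alpha^\pm|\le1$, it follows that
$$\|V-4q/h\|_{L^2}\lesssim d^{-1/2}\le\xi. \tag{B5}$$

**Step 4: The update.** Apply (A1) with $x=-\eta Y$, where $\eta=\mu/(2c)$. Then $Nx^2=hY^2\lesssim h$, and $\psi_{t+1}=\gamma(\psi+\delta)$ with
$$\gamma=\cos^N(x/2),\qquad \delta=\sum_{j\ge1}\tan^j(x/2)\,\chi_j,\qquad \chi_j=\sum_{|A|=j}\Delta^A\psi_A.$$
We have $1-\gamma^2=hY^2/4+\tilde O(h^2)$. With (B5), this proves the first part of (3).

Applying (B1) to the last factor of $\psi_A$ gives $\mathbb E|\langle u|\chi_j\rangle|^2\le2N^j/d$. Hypercontractivity [19] bounds the $L^p$ norm of a degree-$j$ polynomial in independent signs by $(p-1)^{j/2}$ times its $L^2$ norm. Using the deterministic bound on $|x|$, the terms with $j\ge j_0$ therefore contribute $\tilde O(h^{j_0/2}/\sqrt d)$ to $\|\langle u|\delta\rangle\|_{L^p}$, for each fixed $j_0$. This proves (5), and it shows that, in $L^p$,
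$$\langle u|\delta\rangle=-\frac{\eta Y}2\langle u|\chi_1\rangle+\frac{\eta^2Y^2}4\langle u|\chi_2\rangle+\tilde O(h^{3/2}/\sqrt d). \tag{B6}$$

Since $\chi_1=-i\sum_\ell\Delta_\ell G_\ell\psi$, (B4) shows that the first term has mean $-a\langle u|(H-f)\psi\rangle+\tilde O(\zeta\sqrt h/d)$. Since $\mathbb E\chi_2=0$, (B5) and Cauchy–Schwarz bound the mean of the second term by $\tilde O(\xi h/\sqrt d)$. As $\sqrt h/d\le r$ and $u$ is arbitrary, this completes (3).

Up to an error $\tilde O(h^{3/2}/d)$, only the first term of (B6) contributes to the second moments in (4). By (B5) and the $L^4$ bound on $\langle u|\chi_1\rangle$, replacing $Y^2$ by $4q/h$ costs $\tilde O(\xi h/d)$. What remains is $\frac qN\sum_\ell|\langle u|G_\ell|\psi\rangle|^2$ in the first moment formula and $-\frac qN\sum_\ell\langle u|G_\ell|\psi\rangle^2$ in the second. Equation (2) evaluates both. ∎

## Appendix C: Proof of Theorem 1

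Put $O(\beta)=e^{-\beta H/2}Oe^{-\beta H/2}$ and $\Lambda_t=\exp\sum_{i<t}(q_i-2a_if_i)$. Then $\operatorname{tr}O(\beta)/d=e^{F(\beta)}\operatorname{tr}(O\rho_\beta)$ and $p_{j,t}=e^{F(\beta_{j,t})}\Lambda_j/\Lambda_t$.

**Lemma 2.** *Fix constants $B$ and $C_0$. Call a pair $u\le t$ short if $\beta_{u,t}\le B$ and $\sum_{j=u}^{t-1}h_j\le n^{C_0}$. There is $\tau\in(0,1]$ such that, with probability $1-o(1)$, the following hold for all $O\in\{I,P_1,\dots,P_L\}$, all short pairs, and all $\beta\in[0,B]$:*
$$\Big|\langle O\rangle_t-\frac{\Lambda_u}{\Lambda_t}\langle O(\beta_{u,t})\rangle_u-\sum_{j=u}^{t-1}q_jp_{j,t}\operatorname{tr}(O\rho_{\beta_{j,t}})\Big|\le e^{-\tau n}\max_{u\le j\le t}p_{j,t}, \tag{C1}$$
$$\big|e^{-F(\beta)}\langle O(\beta)\rangle_0-\operatorname{tr}(O\rho_\beta)\big|\le e^{-\tau n}. \tag{C2}$$

*Proof.* By Lemma 3, $\vartheta:=\max_{\beta\le B}\|\rho_\beta\|^{1/2}$ is exponentially small. Choose $\tau$ with $\vartheta+\xi\le e^{-3\tau n}$. Fix a short pair and $O$, and write
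$$O_j=O(\beta_{j,t}),\qquad J_j=e^{-\beta_{j,t}H},\qquad Z_j=\langle J_j\rangle_j+\operatorname{tr}J_j/d,$$
$$D_j=\Lambda_{j+1}\langle O_{j+1}\rangle_{j+1}-\Lambda_j\langle O_j\rangle_j-\Lambda_jq_j\operatorname{tr}O_j/d.$$
The left side of (C1) equals $|\sum_{j=u}^{t-1}D_j|/\Lambda_t$.

**One increment.** Condition on time $j$, assume $\mathcal G_j$, and let $A=O_{j+1}$. Since $J_{j+1}\le2J_j$,
$$|\langle A\rangle_j|\le2Z_j,\qquad \|A\psi_j\|\le2\vartheta\sqrt d\,Z_j,\qquad \|A\|_1\le2dZ_j.$$
By Lemma 1,
$$\langle A\rangle_{j+1}=\gamma^2\big(\langle A\rangle_j+2\operatorname{Re}\langle A\psi_j|\delta\rangle+\langle\delta|A|\delta\rangle\big).$$
By (5), the middle term has $L^p$ norm $\tilde O(\vartheta\sqrt{h_j}Z_j)$. Expanding $A$ in its eigenbasis, the last term has $L^p$ norm $\tilde O(h_jZ_j)$. Equations (3) and (4) give the mean:
$$\mathbb E_j\langle A\rangle_{j+1}=(1-q_j+2a_jf_j)\langle A\rangle_j-a_j\langle HA+AH\rangle_j+q_j\frac{\operatorname{tr}A}d+\tilde O(\xi r_jZ_j).$$
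Now $O_j=e^{-a_jH}Ae^{-a_jH}$, and $H$ commutes with $J_{j+1}$. Hence
$$\langle O_j\rangle_j=\langle A\rangle_j-a_j\langle HA+AH\rangle_j+\tilde O(a_j^2Z_j),\qquad \frac{\operatorname{tr}O_j}d=\frac{\operatorname{tr}A}d+\tilde O(a_jZ_j),$$
and $\langle HA+AH\rangle_j=\tilde O(Z_j)$. Also $\Lambda_{j+1}/\Lambda_j=1+q_j-2a_jf_j+\tilde O(r_j^2)$. The first-order terms cancel, so conditionally
$$|\mathbb E_jD_j|\lesssim\xi r_j\Lambda_jZ_j,\qquad \|D_j\|_{L^p}\lesssim(\vartheta\sqrt{h_j}+r_j)\Lambda_jZ_j. \tag{C3}$$

**Summation.** The quantity $\Gamma_j=\max_{u\le i\le j}\Lambda_iZ_i$ is nondecreasing and known at time $j$. Consider the partial sums of $\mathbf 1_{\mathcal G_j}D_j/\Gamma_j$.

For martingale differences $d_j$ and $p\ge2$, Burkholder's inequality [20] bounds the $L^p$ norm of the largest absolute partial sum by $C_p(\sum_j\|d_j\|_{L^p}^2)^{1/2}$. Here $\sum_jr_j\lesssim1$ and $r_j\le2\xi^2$. By (C3), our largest absolute partial sum, including its drift, has $L^p$ norm $\tilde O(\vartheta+\xi)\le e^{-2\tau n}$.

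There are at most $d^5$ triples $(u,t,O)$. Markov's inequality with a large constant $p$ shows that, with probability $1-o(1)$, all these partial sums are at most $e^{-\tau n}/6$ in absolute value. By Proposition 1 we may remove the indicators. Summation by parts then gives, for every short pair,
$$\Big|\sum_{j=u}^{t-1}D_j\Big|\le e^{-\tau n}\,\Gamma_t/3. \tag{C4}$$

Apply (C4) with $O=I$ to the short pair $(j,t)$, where $u\le j\le t$. Dropping nonnegative terms gives $\Lambda_j\langle J_j\rangle_j\le\Lambda_t+\Gamma_t/3$. Also $\Lambda_j\operatorname{tr}J_j/d=\Lambda_tp_{j,t}$ and $p_{t,t}=1$. Hence $\Gamma_t\le3\Lambda_t\max_jp_{j,t}$, and (C1) follows.

**Initial state.** The difference in (C2) is $g(\beta)=d\langle X_\beta\rangle_0-\operatorname{tr}X_\beta$, with $X_\beta=\rho_\beta^{1/2}O\rho_\beta^{1/2}$. The whole circuit is a 2-design up to an error $2^{-\lfloor N/m\rfloor}$. Thus $\mathbb E(d\langle X\rangle_0-\operatorname{tr}X)^2\le2\|X\|_F^2$ for Hermitian $X$. Both $X_\beta$ and $\partial_\beta X_\beta$ have Frobenius norm $\tilde O(\vartheta)$, so
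$$\mathbb E\sup_{\beta\le B}|g|\le\mathbb E|g(0)|+\int_0^B\mathbb E|g'|\,d\beta\lesssim\vartheta.$$
Markov's inequality gives (C2). ∎

*Proof of Theorem 1.* Let $Q_{j,t}=\sum_{i=j}^{t-1}q_i$. By (6), Cauchy–Schwarz and $S=O(4^n)$, there is a constant $c_1>0$ with
$$\bar Q_{j,t}\ge\frac{\kappa\beta_{j,t}^2}{2S},\qquad Q_{j,t}\ge\frac{\kappa\beta_{j,t}^2}{2eS}\ge c_1n\beta_{j,t}^2. \tag{C5}$$
Choose a constant $C_1\ge10$ so large that $Q_{j,t}\ge C_1n$ implies $2kn\beta_{j,t}\le Q_{j,t}/2$. Call $j$ **old** at time $t$ if $Q_{j,t}\ge C_1n$, and **young** otherwise. Since $\|H\|\le kn$, an old index satisfies
$$p_{j,t}\le e^{\beta_{j,t}\|H\|}\Lambda_j/\Lambda_t\le e^{-5n}. \tag{C6}$$
The old terms in (8) therefore have total weight at most $e^{-n}$.

Let $u$ be the last old index, or $0$ if there is none. Then $Q_{u,t}\le C_1n+1$, so $\beta_{u,t}\le B:=\sqrt{(C_1+1)/c_1}$.

On the event of Lemma 2, we prove (8) with error $9e^{-\tau n}$ by induction on $t$. Let $W_t=p_{0,t}+\sum_{j<t}q_jp_{j,t}$ be the total weight. For $j<t$, the induction hypothesis gives $W_j=1+o(1)$. Together with Lemma 3(b), it also gives $y_j\le1-c_2$ for a constant $c_2=c_2(B,k)>0$. Thus $q_j\ge c_2h_j\|w\|_2^2/(2M_j)$, and $(u,t)$ is short for a suitable $C_0$ fixed in advance.

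Apply (C1). If $u$ is old, (C6) controls the boundary term and the omitted terms. Otherwise $u=0$, and (C2) evaluates the boundary term. In both cases (8) holds with error at most $3e^{-\tau n}\max_{j\le t}p_{j,t}$.

Superadditivity of $F$ gives $p_{i,t}\ge p_{i,j}p_{j,t}$ for $i\le j\le t$. Hence $W_t\ge W_jp_{j,t}$, and $p_{j,t}\le2W_t$ for $j<t$. Taking $O=I$ now gives $|W_t-1|\le3e^{-\tau n}\max\{1,2W_t\}$. Therefore $W_t\le3/2$ and $\max_jp_{j,t}\le3$, which closes the induction. ∎

Thermal energies are nonpositive, so (8) also shows that, uniformly in $t$,
$$f_t\le o(1). \tag{C7}$$

## Appendix D: Proof of Corollary 1

Work on the event of Theorem 1, and assume $\varepsilon\le1$. Fix $x>0$ with $x^2\le\varepsilon/4$. We show by induction on $t\le T_1$ that $\max_\alpha|\langle P_\alpha\rangle_t|\le x$.

The hypothesis gives $q_j\ge(1-\varepsilon/4)\bar q_j$ for $j<t$. For young $j$, (C5) and (C7) imply
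$$\ln p_{j,t}\le\frac{\bar Q_{j,t}}{1+\varepsilon}-\Big(1-\frac\varepsilon4\Big)\bar Q_{j,t}+o(n)\le-\frac\varepsilon4c_1n\beta_{j,t}^2+o(n).$$
The young $q_j$ sum to at most $C_1n$. Hence the terms of (8) with $\beta_{j,t}\ge x^2/(4k)$ have total weight $o(1)$. By Lemma 3(b), every other term has $|\operatorname{tr}(P_\alpha\rho_{\beta_{j,t}})|\le x/2$. Thus $|\langle P_\alpha\rangle_t|\le x/2+o(1)\le x$, with errors uniform in $t$. Since $x$ can be arbitrarily small, the corollary follows. ∎

## Appendix E: Proof of Theorem 2

**Part 1.** By (C5) and the definition of $C_*(0)$,
$$\bar Q_{j,t}\ge\frac{\|w\|_2^2\beta_{j,t}^2}{2(1-\varepsilon)C_*(0)}\ge\frac{\|w\|_2^2}{\sigma^2}\,\frac{\varphi(\beta_{j,t})}{1-\varepsilon}\ge(1+\varepsilon)n\varphi(\beta_{j,t}).$$
Corollary 1 applies, and $|f_t|\le kn\max_\alpha|\langle P_\alpha\rangle_t|$.

**Part 2.** Since $\varphi'$ is nondecreasing, we may replace $\beta$ by a near-minimizer in the definition of $C_*(\beta)$. It therefore suffices to prove the claim with $C(\beta)$.

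Fix a small $x>0$ and take $c=\sqrt{2/N}$, so that $\bar q_t=\kappa a_t^2/M$. Prescribing $a_t$ then determines $\mu_t$. The two stages are as follows.

- The first has $T_1$ steps with $a_t=\beta/(2T_1)$. Here $T_1$ is the largest integer with $\bar Q_{0,T_1}=\kappa\beta^2/(4MT_1)\ge(1+x^3)n\varphi(\beta)$.
- The second has $T_2=\lceil x4^n/M\rceil$ steps with $a_t=x^2/(2T_2)$. Its accumulated noise is $\bar Q_{T_1,T}=O(x^3n)$.

Since $h_t=2ed^2a_t^2\lesssim d^{-2}$, the schedule is admissible. Its budget is $S\le(eC(\beta)+3x)4^n$.

By convexity, $\varphi(\beta')\le\beta'\varphi(\beta)/\beta$ for $\beta'\le\beta$. The first stage therefore satisfies Corollary 1, and $f_t=o(n)$ throughout it. Let $\bar f$ be the average energy over the second stage. The bound $p_{0,T}\le3$ reads
$$n\varphi(\beta+x^2)\le n\varphi(\beta)+O(x^3n)-x^2\bar f+o(n).$$
By convexity, $\bar f\le-(\varphi'(\beta)-O(x)-o(1))n$. Taking $x$ small proves part 2.

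**Part 3.** Work on the event of Theorem 1, and suppose that $f_t<-(\varphi'(\beta)+\varepsilon)n$ for some $t$.

The energy of $\rho_{\beta'}$ is $-F'(\beta')$. We always have $F'\le kn$. For $\beta'\le\beta$, convexity gives $F'(\beta')\le n\varphi'(\beta)+o(n)$. So the terms of (8) with $\beta_{j,t}>\beta$ have total weight at least $\varepsilon/(2k)$. The old terms are negligible, and the young $q_j$ sum to at most $C_1n$. Hence some young $j$ has $\beta':=\beta_{j,t}\in(\beta,B]$ and $p_{j,t}=\Omega(1/n)$. This means that
$$\sum_{i=j}^{t-1}(q_i-2a_if_i)\le F(\beta')+O(\ln n). \tag{E1}$$

We bound each summand from below. Put $\lambda=2F(\beta')/\beta'\le2|E_g|$ and $x_i=|f_i|/|E_g|\in[0,1]$. By alignment and (8), each $w_\alpha\langle P_\alpha\rangle_i$ is at most $e^{-\Omega(n)}$. Therefore
$$y_i\le\frac{\|w\|_\infty\sum_\alpha|w_\alpha\langle P_\alpha\rangle_i|}{\|w\|_2^2}\le\frac{\|w\|_\infty(|f_i|+o(1))}{\|w\|_2^2}\le x_i+o(1).$$
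On $[0,1]$ we have $1-(1-e^{-1})x\ge1-\frac34x\ge(1-x/2)^2\ge\frac14$. With $z_i=a_i(1-x_i/2)$, (6) thus gives
$$q_i\ge(1-o(1))\,\kappa z_i^2/M_i.$$
By (C7),
$$-2a_if_i\ge\lambda a_ix_i-o(a_i)=2\lambda a_i-2\lambda z_i-o(a_i).$$
Adding these bounds and minimizing the quadratic in $z_i$,
$$q_i-2a_if_i\ge2\lambda a_i-(1+o(1))\lambda^2M_i/\kappa-o(a_i).$$

Sum over $i$, using $2\lambda\sum_ia_i=2F(\beta')$ and $\sum_iM_i\le S/2$. Then (E1) gives
$$(1+o(1))\frac{2F(\beta')^2S}{\kappa\beta'^2}\ge F(\beta')-O(\ln n).$$
Since $F(\beta')\ge F(\beta)=\Omega(n)$, it follows that
$$S\ge(1-o(1))\frac{\kappa\beta'^2}{2F(\beta')}\ge(1-o(1))\,e\,C_*(\beta)\,4^n.$$
This contradicts the assumed budget. ∎

## Appendix F: Proof of Theorem 3

The stated gains give
$$s=\tfrac12,\qquad h\lesssim d^{-2},\qquad \bar q=\frac{\ln d}T,\qquad a=\frac1{d\|w\|_2}\sqrt{\frac{M\ln d}{eT}}.$$
The schedule is admissible, $\bar q/2\le q_t\le\bar q$, and $a\lesssim\bar q$. Let $g$ be a unit ground state, and put
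$$\lambda=\frac1d\min\Big\{1,\frac{\bar q^2}{8na^2\|w\|_1^2}\Big\},\qquad \Phi(z)=\ln(\lambda+|z|^2),\qquad z_t=\langle g|\psi_t\rangle.$$
Then $(d\lambda)^{-1}\lesssim1$.

Condition on time $t$ and assume $\mathcal G_t$. Write $z=z_t$, $\chi=\langle g|\delta\rangle$ and $D=\lambda+|z|^2$. Since $\gamma\le1$, we have $\Phi(z_{t+1})\ge\ln\gamma^2+\Phi(z+\chi)$. The third derivatives of $\Phi$ are $O(\lambda^{-3/2})$, so
$$\Phi(z+\chi)-\Phi(z)=\frac{2\operatorname{Re}(\bar z\chi)}D+\frac{\lambda|\chi|^2-\operatorname{Re}(\bar z^2\chi^2)}{D^2}+O(\lambda^{-3/2}|\chi|^3).$$

By (3), $\mathbb E\chi=a(f_t-E_g)z+\tilde O(\xi r/\sqrt d)$. By (4), the main term of $-\mathbb E\operatorname{Re}(\bar z^2\chi^2)$ is $q_t|z|^4/d\ge0$. By (5), the remainder has mean $\tilde O(h^{3/2})$. With $v=\lambda/D$, we obtain
$$\mathbb E_t\Phi(z_{t+1})-\Phi(z_t)\ge2a(f_t-E_g)(1-v)+\frac{q_tv^2}{d\lambda}-q_t-\tilde O(\xi r).$$
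Completing the square and using $f_t-E_g\le2\|w\|_1$,
$$2a(f_t-E_g)v-\frac{q_tv^2}{d\lambda}\le\frac{4a^2\|w\|_1^2d\lambda}{q_t}\le\frac{\bar q}n.$$
The drift is therefore at least $2a(f_t-E_g)-(1+1/n)\bar q-\tilde O(\xi r)$.

On the unit disk, $\Phi$ ranges over an interval of length $\ln(1+1/\lambda)=\ln d+O(\ln n)$. By Proposition 1, the steps on which $\mathcal G_t$ fails contribute $\tilde O(Te^{-d})$ in expectation. Also $Tr\lesssim1$. Summing over $t$ gives
$$2a\sum_{t<T}(\mathbb Ef_t-E_g)\le(2+o(1))\ln d.$$
Dividing by $2aT$ and using $S=2MT$ proves (9). ∎

## Appendix G: Auxiliary Materials

**Lemma 3.** *Let $H$ be local and $\beta\ge0$.*

*(a) $F$ is convex, nondecreasing and superadditive, and $F(\beta)\le\min\{\beta|E_g|,\ k^2\beta^2\|w\|_2^2/2\}$.*

*(b) The expectation $x=\operatorname{tr}(P_\alpha\rho_\beta)$ satisfies $x^2\le x\operatorname{artanh}x\le k\beta$.*

*(c) For fixed $B$, $\max_{\beta\le B}\|\rho_\beta\|\le e^{-\Omega(n)}$.*

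*Proof.* (a) The function $F$ is a cumulant generating function with $F(0)=F'(0)=0$. This gives every claim except the last bound. For that bound, split the terms into $k^2$ classes, each consisting of terms with disjoint supports. Convexity of $A\mapsto\ln\operatorname{tr}e^A$ gives
$$F(\beta)\le k^{-2}\sum_\alpha\ln\cosh(k^2\beta w_\alpha)\le k^2\beta^2\|w\|_2^2/2.$$

(b) Let $R$ be a single-qubit Pauli operator that anticommutes with $P_\alpha$. The relative entropy of $\rho_\beta$ with respect to $R\rho_\beta R$ is $\beta\operatorname{tr}[\rho_\beta(RHR-H)]\le2k\beta$. Measuring $P_\alpha$ in the two states gives signs with means $x$ and $-x$, whose relative entropy is $2x\operatorname{artanh}x$. The claim follows by data processing.

(c) In a ground state, replace each qubit independently by $I/2$ with probability $x$. The resulting state has energy at most $E_g+k^2xn$. By King's theorem that the minimum output entropy of unital qubit channels is additive [21], its entropy is at least $nH_2(x/2)$, where $H_2$ is the binary entropy in nats. The Gibbs variational principle gives
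$$-\ln\|\rho_\beta\|=\ln\operatorname{tr}e^{-\beta H}+\beta E_g\ge n\big(H_2(x/2)-Bk^2x\big).$$
The bracket is positive for a sufficiently small constant $x$. ∎
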